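# A Network Trichotomy for Agent-Level Tracking Regret in Submodular Coordination with Forecasts

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how far forecasts can reduce the agents' individual tracking regret in distributed submodular coordination. As in the O-DOG algorithm of Sharma et al., an agent's reward is its marginal gain given its neighbors' realized actions. O-DOG's guarantee depends on the error in predicting these rewards, which mixes uncertainty about the environment with uncertainty about teammates. We separate the two.

Suppose the team may correlate its actions and receives forecasts of the objective with total squared error at most $E\le T$ over $T$ steps. Each agent has at most $m$ actions and competes with sequences of at most $S$ constant segments, where $S$ and $E$ are known. On every fixed directed network, the minimax regret is $\sqrt{S(E+\Gamma)}$, up to a logarithmic factor and constants depending on the team size. To find $\Gamma$, merge the agents that observe the same set of actions. If the resulting graph is acyclic, $\Gamma=0$. If it has cycles but none of length two, $\Gamma=S$. If it has a cycle of length two, then $\Gamma=\min\{Sm,T\}$ against oblivious environments and $\Gamma=T$ against environments that react to past actions. In the last case, even exact forecasts do not improve the forecast-free rate.

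## I. Introduction

A team of robots that tracks moving targets must repeatedly choose a joint action to maximize a changing submodular objective $f_t$. A recent approach assigns an online learner to each robot [1]–[3]. In the simultaneous versions [1], [2], robot $i$ scores each of its actions $a$ by

$$r_{i,t}(a;\mathcal A_t)=f_t\big(a\mid\{a_{j,t}\}_{j\in\mathcal N_i}\big),\tag{1}$$

where $\mathcal N_i$ is the set of robots it hears. The guarantee for the team is obtained by adding up the robots' individual regrets.

Sharma, Navsalkar, Xu, and Tzoumas [1] bring predictions into this scheme. Their Optimistic Distributed Online Greedy algorithm (O-DOG) gives each agent tracking regret $\tilde O(\sqrt{S\max\{D,1\}})$ against sequences of $S$ constant segments, where $D$ is the total squared error in predicting (1). Without predictions, the rate is $\tilde O(\sqrt{ST})$.

However, $D$ is not a property of the environment alone. To predict (1), an agent must predict its neighbors' actions, and those actions depend on the neighbors' own predictions. A perfect model of the targets therefore need not make $D$ small. We ask how far the bound can be improved: can $D$ be replaced by the error $E$ in forecasting the objective, and if not, what must be added to $E$?

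To our knowledge, earlier work does not answer this question. In a fixed game, optimistic learners achieve fast rates [4], [5], and recently constant regret [6], [7], but these results concern expected payoffs against mixed strategies. The same is true of clairvoyant dynamics [8] and of bounds for time-varying games, which also depend on the variation of the game [9], [10]. Foster et al. [11] allow realized actions, but obtain fast rates for a multiplicative relaxation of regret. The lower bound of Chen and Peng [12] concerns one learner, Hedge, and that of Cardoso et al. [13] concerns games revealed only after play. Grimsman, Brown, and Marden [14] introduced the information groups used below and showed that their number determines a price of anarchy. We show that the cycles among the groups determine the regret.

We make three contributions.

First, we give a distributed algorithm for networks in which no two groups hear each other (Theorem 1). Its expected regret is $\tilde O(\sqrt{SE}+KS)$, where $K$ is a local size parameter. The objective may change completely at every step in response to past actions.

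Second, if two groups do hear each other, a reactive environment forces regret $\Omega(\sqrt{ST})$ with exact forecasts and coverage objectives (Theorem 2). This holds for every sequence of joint actions, so neither communication nor computation can help.

Third, we find the minimax rate for every fixed network, against both oblivious and reactive environments, up to a logarithm and constants depending on the team size (Theorem 3). Whenever the groups form a cycle, we also exhibit a constant objective on which every predictor leaves O-DOG with expected prediction error $\Omega(T/\log T)$ (Corollary 1).

The lower bounds concern agent-level regret, the quantity bounded in [1, Theorem 1] and summed in the proof of [1, Theorem 2]. They do not preclude high team utility obtained by other means. They also require neighborhoods that are not closed under relaying. Such neighborhoods are allowed by [1, Theorem 2] and arise from the nearest-neighbor rule used in the simulations of [1].

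## II. Distributed Submodular Coordination with Forecasts

We use the following notation:

- $\mathcal N$ is the set of agents, and $N=|\mathcal N|$.
- The action sets $\mathcal V_i$ are disjoint, with $1\le|\mathcal V_i|\le m$.
- $\mathcal A=\{a_i\}_{i\in\mathcal N}$ is a joint action, and $\mathcal A_C=\{a_i\}_{i\in C}$.
- $f(X\mid Y)=f(X\cup Y)-f(Y)$.
- $\mathcal N_i\subseteq\mathcal N\setminus\{i\}$ is the set of agents that $i$ hears, and $\mathcal N[i]=\mathcal N_i\cup\{i\}$.

**Definition 1 (Objective).** An *objective* is a normalized, non-decreasing, submodular function on the subsets of $\bigcup_i\mathcal V_i$ whose value on each singleton is at most $1$.

The rewards (1) therefore lie in $[0,1]$. An objective is a *weighted coverage function* if each action covers a set of nonnegatively weighted targets and $f(X)$ is the total weight covered by $X$. Such functions are also 2nd-order submodular in the sense of [1, Definition 2].

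**Forecasts.** At step $t$, the environment fixes two objectives, $f_t$ and its forecast $\hat f_t$. The team sees $\hat f_t$, selects $\mathcal A_t$, and then sees $f_t$. Let $\hat r_{i,t}$ be (1) with $\hat f_t$ in place of $f_t$. The forecast error is

$$e_t=\max_{i,a,\mathcal A}\big|r_{i,t}(a;\mathcal A)-\hat r_{i,t}(a;\mathcal A)\big|.$$

Both rewards are evaluated at the same joint action, so $e_t$ does not charge for uncertainty about teammates.

**Environments.** An *oblivious* environment fixes all pairs $(f_t,\hat f_t)$ in advance. A *reactive* environment chooses them as a function of $\mathcal A_1,\dots,\mathcal A_{t-1}$, as permitted in [1].

**Problem 1 (Agent-Level Tracking with Forecasts).** Let $m,T\ge2$, $1\le S\le T$, and $0\le E\le T$ be given. Agent $i$'s tracking regret is

$$\mathrm{Reg}_i=\max_{u_1,\dots,u_T\in\mathcal V_i}\ \sum_{t=1}^T\big[r_{i,t}(u_t;\mathcal A_t)-r_{i,t}(a_{i,t};\mathcal A_t)\big],$$

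where the sequence $(u_t)$ changes value at most $S-1$ times. The team seeks to minimize $\max_i\mathbb E[\mathrm{Reg}_i]$ against every environment that satisfies $\sum_te_t^2\le E$ on every play.

We write $R^{\mathrm{obl}}$ and $R^{\mathrm{rea}}$ for the minimax values against the two kinds of environment, for the worst action sets. The team may use any randomized joint strategy. Thus the network restricts only the rewards, which makes the lower bounds stronger.

**Definition 2 (Group Graph).** A *group* [14] is a maximal set $C$ of agents with the same set $\mathcal N[i]$, which we denote by $\mathcal N[C]$. The *group graph* has an arc $C'\to C$ whenever $C'\ne C$ and $C'$ meets $\mathcal N[C]$.

The group graph has a 2-cycle exactly when two agents hear each other and one of them hears a third agent that the other does not.

## III. The Late-Mover Algorithm

We first recall the learner that each agent runs. We then describe how the agents turn its output into actions.

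### A. Tracking the Best Expert

Fixed Share [15] with rate $\eta>0$ starts from the uniform distribution $p_1$ on an action set $\mathcal V$. After observing $r_t\in[0,1]^{\mathcal V}$, it sets

$$p_t^+(a)\propto p_t(a)e^{\eta r_t(a)},\qquad p_{t+1}(a)=\Big(1-\frac1T\Big)p_t^+(a)+\frac1{T|\mathcal V|}.\tag{2}$$

Define $\mathrm{mix}(p,r)=\eta^{-1}\ln\sum_ap(a)e^{\eta r(a)}$ and $L=S\ln(mT)+1$. The following facts are standard [15], [16] and are proved in Appendix A.

**Lemma 1.** Let $|\mathcal V|\le m$ and $r,\hat r\in[0,1]^{\mathcal V}$.

(a) Every sequence $(u_t)$ with at most $S-1$ changes satisfies $\sum_tr_t(u_t)\le\sum_t\mathrm{mix}(p_t,r_t)+L/\eta$.

(b) If $\tilde p(a)\propto p(a)e^{\eta\hat r(a)}$, then $\mathrm{mix}(p,r)\le\tilde p^\top r+\frac\eta2\|r-\hat r\|_\infty^2$.

(c) If $\eta\le1$, then $\mathrm{mix}(p,r)\le p^\top r+\eta\,\mathrm{Var}_{a\sim p}[r(a)]$.

### B. The Algorithm

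Let $K$ be the largest total size of the groups that meet a single set $\mathcal N[i]$. Always $K\le N$. If all links are one-way, then $K=1+\max_i|\mathcal N_i|$. Set

$$\eta=\min\Big\{\frac1{16K},\sqrt{\frac L{2E}}\Big\},\qquad\rho_C=\frac{|C|}{2K},\qquad\pi_C=\rho_C\prod_{C'\to C}(1-\rho_{C'}).$$

**Algorithm 1 (Late Mover), step $t$.**

1. Each agent $i$ draws two independent actions $x_i,x_i'$ from its Fixed Share distribution $p_{i,t}$.
2. Each group $C$ *volunteers* independently with probability $\rho_C$. The draws and volunteer bits are sent along the links.
3. A group is *late* if it volunteers and no group with an arc into it does. Each group $C$ that is not late plays $x_C$.
4. Each late group $C$ defines $U_C(y)=\hat f_t(y\mid x_{\mathcal N[C]\setminus C})$. It plays $x_C$ with probability
$$\frac12+\frac{2\eta}{\pi_C}\big(U_C(x_C)-U_C(x'_C)\big),\tag{3}$$
and plays $x'_C$ otherwise.
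5. Each agent hears its neighbors' executed actions and applies (2) to $r_{i,t}(\cdot\,;\mathcal A_t)$.

The values $\rho_{C'}$ of the groups meeting $\mathcal N[C]$ sum to at most $1/2$. Hence $C$ is late with probability $\pi_C\ge|C|/(4K)$. Since $U_C\in[0,|C|]$ and $\eta\le1/(16K)$, expression (3) is a probability.

The members of a group share their coins. Beyond that, the algorithm needs one local exchange before acting and one after.

**Intuition Behind Algorithm 1.** By Lemma 1(c), an agent pays for the variance of its rewards. A late group knows its neighbors' actions and recovers this cost by leaning toward its better draw. This correlates the late group with the agents it hears. Without 2-cycles, those agents do not hear it back, so their own draws remain independent of their reward vectors. Related ideas are alternation in two-player games [17] and the use of two samples to reduce discrepancy [18].

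## IV. Performance Guarantees and Lower Bounds

We first treat the two sides of the 2-cycle condition, and then give the full classification.

**Theorem 1 (Networks without 2-Cycles).** Suppose the group graph has no 2-cycle. Against every reactive environment with $\sum_te_t^2\le E$, Algorithm 1 guarantees for every agent $i$ that

$$\mathbb E[\mathrm{Reg}_i]\le\sqrt{8LE}+16KL.$$

The proof is in Appendix B. When all links are one-way, it does not use submodularity and applies to any time-varying graphical game with payoffs and forecasts in $[0,1]$.

**Theorem 2 (Networks with a 2-Cycle).** Suppose the group graph has a 2-cycle. There are agents $i,j$ and a deterministic reactive environment such that every sequence of joint actions satisfies

$$\mathrm{Reg}_i+\mathrm{Reg}_j\ge2^{-16}\sqrt{ST}.$$

The environment uses at most two actions per agent, weighted coverage objectives, and exact forecasts $\hat f_t=f_t$.

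The proof is in Appendix C. The bound holds even if the team knows the environment's entire reaction rule.

**Theorem 3 (Trichotomy).** There are $c_N,C_N>0$, depending only on $N$, such that for every network on $N$ agents, all parameters in Problem 1, and $R\in\{R^{\mathrm{obl}},R^{\mathrm{rea}}\}$,

$$c_N\sqrt{S(E+\Gamma)}\ \le\ R\ \le\ C_N\ln(mT)\sqrt{S(E+\Gamma)},$$

where $\Gamma$ is given by the following table.

| Group graph | Oblivious | Reactive |
|---|---|---|
| Acyclic | $0$ | $0$ |
| Has a cycle, but no 2-cycle | $S$ | $S$ |
| Has a 2-cycle | $\min\{Sm,T\}$ | $T$ |

The proof is in Appendix D. The strategies used for the first row and for the oblivious entry of the last row are not claimed to be efficient or distributed.

Thus $E+\Gamma$ is the best worst-case replacement for $D$ in [1, Theorem 1], and $\Gamma$ is the part that no forecast removes. The last row shows two further effects. Reactivity changes the dependence on $T$ from logarithmic to $\sqrt T$ when forecasts are exact and $S,m$ are fixed. Against oblivious environments, the regret can grow as $\sqrt m$, although the bound in [1] depends explicitly on $m$ only through a logarithm.

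The same constructions limit O-DOG's own prediction error. Let $D_i$ be agent $i$'s total squared $\ell_\infty$ error in predicting its realized reward vectors, and let $\mathcal D(T)=\sum_i\mathbb E[\max\{D_i,1\}]$. With at most two actions and an unrestricted comparator, [1, Theorem 1 and its appendix] gives, on every realization,

$$\sum_t\Big[\max_ar_{i,t}(a;\mathcal A_t)-p_{i,t}^\top r_{i,t}(\cdot\,;\mathcal A_t)\Big]\le C_0\sqrt{T\ln T\,\max\{D_i,1\}}.\tag{4}$$

Here $p_{i,t}$ is the distribution that the agent plays, and $C_0$ is an absolute constant.

**Corollary 1 (Unpredictable Teammates).** Suppose the group graph has a cycle. There is a weighted coverage objective $f$, with at most two actions per agent, such that the following holds when $f_t=f$ for all $t$. If the agents satisfy (4) and draw their actions independently given the history and the current predictions, as in O-DOG, then every prediction rule has

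$$\mathcal D(T)\ge\frac{2^{-16}\,T}{C_0^2N\ln T}.$$

For a fixed team, the regret term in [1, Theorem 2] is then within logarithmic factors of its prediction-free value, although the objective is constant and known.

## V. Examples

**Rings.** On a one-way ring with $N\ge3$ agents, $K=2$. With exact forecasts, Algorithm 1 has expected regret at most $32(S\ln(mT)+1)$, whatever the size of the ring. Adding the reverse links creates a 2-cycle when $N\ge4$ and raises the minimax regret against reactive environments to $\Omega(\sqrt{ST})$.

**Undirected networks.** A disjoint union of cliques has an acyclic group graph. Every other undirected network contains an induced path on three agents, and hence has a 2-cycle.

**Nearest neighbors.** Place four robots at equal spacing on a line, each hearing its two nearest teammates. Then $\mathcal N[2]=\{1,2,3\}$ and $\mathcal N[3]=\{2,3,4\}$, so Theorem 2 applies to this network.

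**Unlimited relaying.** If $j\in\mathcal N_i$ implies $\mathcal N[j]\subseteq\mathcal N[i]$, then the sets $\mathcal N[C]$ grow strictly along arcs. The group graph is acyclic, and $\Gamma=0$.

**Small curvature.** Replacing $f(X)$ by $\kappa f(X)+(1-\kappa)|X|$ makes the curvature at most $\kappa$ and multiplies every regret by $\kappa$. The lower bounds therefore persist under any fixed positive bound on the curvature.

## VI. Conclusion

We determined the minimax agent-level tracking regret with forecasts on every fixed network, up to a logarithm and constants depending on the team size. The forecast error alone governs this regret exactly when the group graph is acyclic. Longer cycles cost an additional $\tilde\Theta(S)$. A single 2-cycle lets a reactive environment cancel the benefit of exact forecasts.

**Future work.** We do not know the optimal dependence on $K$ in Theorem 1, or on $N$ in Theorem 3. Our strategies are tuned to $S$ and $E$, and it remains to make them parameter-free, as O-DOG is.

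## Appendix A. Proof of Lemma 1

(a) We have $\eta\,[r_t(u_t)-\mathrm{mix}(p_t,r_t)]=\ln p_t^+(u_t)-\ln p_t(u_t)$. The sum over $t$ equals

$$\ln p_T^+(u_T)-\ln p_1(u_1)+\sum_{t<T}\ln\frac{p_t^+(u_t)}{p_{t+1}(u_{t+1})}.$$

The first two terms total at most $\ln m$. By (2), each remaining term is at most $1/(T-1)$ if $u_{t+1}=u_t$, and at most $\ln(mT)$ otherwise. The total is at most $L$.

(b) Write

$$\ln\mathbb E_pe^{\eta r}=-\ln\mathbb E_{\tilde p}e^{-\eta\hat r}+\ln\mathbb E_{\tilde p}e^{\eta(r-\hat r)}.$$

By Jensen's inequality, the first term is at most $\eta\tilde p^\top\hat r$. By Hoeffding's lemma, the second is at most $\eta\tilde p^\top(r-\hat r)+\eta^2\|r-\hat r\|_\infty^2/2$.

(c) Apply $e^x\le1+x+x^2$, valid for $|x|\le1$, to $x=\eta(r(a)-p^\top r)$. ∎

## Appendix B. Proof of Theorem 1

Fix a step $t$ and condition on the past, which determines $f_t$, $\hat f_t$, and all $p_{j,t}$. We drop the index $t$ on rewards and distributions. Let $\mathbb E_p$ denote expectation under the product of the $p_j$, and $\mathbb E$ expectation under Algorithm 1. Fix an agent $i$ in group $C$, and define

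$$Z(\mathcal A)=r_i(a_i;\mathcal A)-p_i^\top r_i(\cdot\,;\mathcal A),\qquad\hat Z(\mathcal A)=\hat r_i(a_i;\mathcal A)-p_i^\top\hat r_i(\cdot\,;\mathcal A).$$

Both depend only on $\mathcal A_{\mathcal N[i]}$. Both have mean zero over $a_i\sim p_i$ when the other actions are fixed.

A late group $C'$ hears no other late group, so the outside draws it conditions on are the actions executed. By (3), given those actions, its own action $y$ has density

$$d_{C'}(y)=1+\frac{4\eta}{\pi_{C'}}\big(U_{C'}(y)-\bar U_{C'}\big)\in[0,2]\tag{5}$$

with respect to $\prod_{j\in C'}p_j$. Here $\bar U_{C'}$ is the mean of $U_{C'}$ under that product.

**Lemma 2.** Every nonnegative function $h$ of $\mathcal A_{\mathcal N[i]}$ satisfies $\mathbb E[h]\le2\,\mathbb E_p[h]$.

*Proof.* Given the volunteers, the joint action has density $\prod_{C'\text{ late}}d_{C'}$ with respect to the product distribution. No factor depends on another late group's action. Hence the factors of the late groups that miss $\mathcal N[i]$ integrate to $1$. Each remaining factor is at most $2$. Averaging over the volunteers gives

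$$\mathbb E[h]\le\prod_{C'\text{ meets }\mathcal N[i]}(1+\rho_{C'})\ \mathbb E_p[h]\le e^{1/2}\,\mathbb E_p[h].\qquad∎$$

**Lemma 3.** $\mathbb E[Z]=4\eta\,\mathbb E_p[Z\hat Z]$.

*Proof.* Condition on the volunteers. Suppose first that $C$ is not late, so $a_i=x_i$. The action of $j\in\mathcal N_i$ is either $x_j$ or is chosen by a late group $C'\to C$. In the second case $i\notin\mathcal N[C']$, since otherwise $C\to C'$ would close a 2-cycle. Thus $a_i$ is independent of $\mathcal A_{\mathcal N_i}$, and $Z$ has conditional mean zero.

Now suppose $C$ is late. Then $\mathcal A_{\mathcal N[C]}$ has density $d_C$ with respect to the product distribution. By (5), the conditional mean of $Z$ is $(4\eta/\pi_C)\,\mathbb E_p[Z(U_C-\bar U_C)]$. Since $\mathcal N[C]=\mathcal N[i]$,

$$U_C(\mathcal A_C)=\hat r_i(a_i;\mathcal A)+\hat f_t(\mathcal A_{\mathcal N_i})-\hat f_t(\mathcal A_{\mathcal N[C]\setminus C}).$$

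So $U_C-\bar U_C-\hat Z$ does not depend on $a_i$, and its product with $Z$ has mean zero. The conditional mean is therefore $(4\eta/\pi_C)\,\mathbb E_p[Z\hat Z]$. This case has probability $\pi_C$. ∎

*Proof of Theorem 1.* Apply Lemma 2 to $h=\mathrm{Var}_{a\sim p_i}[r_i(a;\mathcal A)]$, for which $\mathbb E_p[h]=\mathbb E_p[Z^2]$. With Lemmas 1(c) and 3,

$$\begin{aligned}\mathbb E\big[\mathrm{mix}(p_i,r_i(\cdot\,;\mathcal A))-r_i(a_i;\mathcal A)\big]&\le2\eta\,\mathbb E_p[Z^2]-4\eta\,\mathbb E_p[Z\hat Z]\\&\le2\eta\,\mathbb E_p[(Z-\hat Z)^2]\le2\eta e_t^2.\end{aligned}$$

The last step holds because $Z-\hat Z$ is the centered version of a quantity bounded by $e_t$. Summing over $t$ and applying Lemma 1(a), which holds on every realization, gives $\mathbb E[\mathrm{Reg}_i]\le L/\eta+2\eta E$. For our choice of $\eta$, this is at most $16KL+\sqrt{8LE}$. ∎

## Appendix C. Proof of Theorem 2

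A 2-cycle provides agents $i,j$ that hear each other and an agent $k\in\mathcal N[i]\setminus\mathcal N[j]$. Give $k$ a single action $o$. Give each remaining agent outside $\{i,j\}$ a single action that the objective ignores. Let $\lambda=2^{-9}$. We first show that $i$ and $j$ can be made to play any zero-sum game.

**Lemma 4.** For every $M\in[-1,1]^{\mathcal V_i\times\mathcal V_j}$ there is a 2nd-order submodular objective $f_M$ under which the actions $a\in\mathcal V_i$ and $b\in\mathcal V_j$ give the rewards

$$r_i=\tfrac18+\lambda M_{ab},\qquad r_j=\tfrac14-\lambda M_{ab}.$$

If $|\mathcal V_i|=|\mathcal V_j|=2$, then $f_M$ is a weighted coverage function.

*Proof.* Let $W=\mathcal V_i\cup\mathcal V_j\cup\{o\}$. For $X\subseteq W$ define

$$f_M(X)=1-2^{-|X|}+\lambda\varphi(X).$$

Here $\varphi(\{a,b\})=-M_{ab}$ and $\varphi(\{a,b,o\})=M_{ab}$ for $a\in\mathcal V_i$ and $b\in\mathcal V_j$, and $\varphi=0$ elsewhere. The rewards are $f_M(a\mid\{b,o\})$ and $f_M(b\mid\{a\})$, which have the stated values.

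For disjoint $X,Y\subseteq W$ with $Y\neq\emptyset$, let

$$\delta(X,Y)=\sum_{Y'\subseteq Y}(-1)^{|Y'|+1}f_M(X\cup Y').$$

Monotonicity, submodularity, and 2nd-order submodularity follow from $\delta\ge0$ for $|Y|=1,2,3$. The part $1-2^{-|X|}$ of $f_M$ contributes $2^{-|X|-|Y|}$ to $\delta$. If $|X|\ge4$, the perturbation contributes nothing. If $|X|,|Y|\le3$, its contribution has absolute value at most $8\lambda=2^{-6}\le2^{-|X|-|Y|}$. This proves the three properties. Also $f_M(\emptyset)=0$, and singletons in $W$ have value $1/2$.

With two actions each, $|W|=5$ and $\varphi$ has at most eight nonzero values. Hence $\delta(W\setminus Y,Y)\ge2^{-5}-8\lambda>0$ for every nonempty $Y$. By Möbius inversion, $f_M(X)=\sum_{Y\cap X\ne\emptyset}\delta(W\setminus Y,Y)$. This is a coverage function with one target for each $Y$. ∎

The environment below forces an orthogonal step, as in Spencer's balancing game [19]. We then use the fact that the regret of gradient ascent grows with the squared gradients, as in [20].

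*Proof of Theorem 2.* Label the actions of $i$ and $j$ by $\pm1$. Use $S$ consecutive blocks of length $n=\lfloor T/S\rfloor$, with $M=0$ in any remaining steps. Let $\mu=1/(3\sqrt n)$.

The environment keeps a state $\theta=(\theta^1,\theta^2)$, reset to $0$ at the start of each block. While $\|\theta\|_\infty\le1/2$, it announces and uses $f_M$ with

$$M_{xy}=\tfrac14(x-\theta^1)(y-\theta^2).$$

After the agents play $(x,y)$, it sets

$$\gamma=\big(y-\theta^2,\ -(x-\theta^1)\big),\qquad\theta\leftarrow\theta+\mu\gamma.$$

Call these steps *active*. Once $\|\theta\|_\infty>1/2$, the environment uses $M=0$ until the block ends. In active steps, both coordinates of $\gamma$ have absolute value in $[1/2,3/2]$. Hence $\|\gamma\|_2^2\ge1/2$, and the block's final state $\bar\theta$ satisfies $\|\bar\theta\|_\infty\le1$.

Fix comparator actions $w=(u,v)\in\{\pm1\}^2$. In an active step, the two agents' regrets against $u$ and $v$ sum to

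$$\lambda(M_{uy}-M_{xv})=\frac\lambda4\langle w-(x,y),\gamma\rangle=\frac\lambda4\langle w-\theta,\gamma\rangle.$$

The second equality holds because $\gamma$ is orthogonal to $(x,y)-\theta$, whatever the agents play. Telescoping $\|\theta\|_2^2$ over the active steps gives

$$\sum_t\langle w-\theta_t,\gamma_t\rangle=\frac{\langle w,\bar\theta\rangle}\mu-\frac{\|\bar\theta\|_2^2}{2\mu}+\frac\mu2\sum_t\|\gamma_t\|_2^2.$$

Choose $w$ to match the signs of $\bar\theta$. Since $\|\bar\theta\|_2^2\le\|\bar\theta\|_1$, the right side is at least

$$\frac{\|\bar\theta\|_1}{2\mu}+\frac\mu2\sum_t\|\gamma_t\|_2^2.$$

If $\|\bar\theta\|_\infty>1/2$, the first term is at least $3\sqrt n/4$. Otherwise all $n$ steps were active, and the second term is at least $\sqrt n/12$. Each block thus contributes at least $\lambda\sqrt n/48$.

The comparators change at most $S-1$ times, and $n\ge T/(2S)$. Therefore

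$$\mathrm{Reg}_i+\mathrm{Reg}_j\ge\frac\lambda{48}\sqrt{ST/2}\ge2^{-16}\sqrt{ST}.\qquad∎$$

## Appendix D. Proofs of Theorem 3 and Corollary 1

We begin with three lower bounds for oblivious environments. The first is the standard bound for prediction with expert advice.

**Lemma 5.** On every network, $R^{\mathrm{obl}}\ge\sqrt{SE}/4$.

*Proof.* Let $\sigma=\frac12\sqrt{E/T}$, and let $\xi_t$ be independent uniform signs. Let $f_t$ be modular, with values $\frac12\pm\sigma\xi_t$ on the two actions of one agent and zero elsewhere. Forecast $\frac12$ for both actions, so that $\sum_te_t^2\le E$.

The agent's expected reward is $T/2$. Split the horizon into $S$ blocks, each of length at least $T/(2S)$. By Khintchine's inequality, the better action in a block of length $n$ earns at least $n/2+\sigma\sqrt{n/2}$ in expectation. The expected regret is thus at least $S\sigma\sqrt{T/(4S)}=\sqrt{SE}/4$. For each strategy, some fixed sign sequence forces at least this much. ∎

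The next construction is a coverage version of Jordan's cyclic matching game [21].

**Lemma 6.** If the group graph has a cycle, there is a weighted coverage objective $f$, with at most two actions per agent, such that every joint action satisfies

$$\sum_i\Big[\max_ar_i(a;\mathcal A)-r_i(a_i;\mathcal A)\Big]\ge2^{-8}.$$

Consequently, $R^{\mathrm{obl}}\ge2^{-8}S/N$.

*Proof.* If there is a 2-cycle, use Lemma 4 with $M_{xy}=xy$ on $\{\pm1\}^2$. The two agents' terms are $\lambda(1-xy)$ and $\lambda(1+xy)$, which sum to $2^{-8}$.

Otherwise, take a simple cycle $C_1\to\dots\to C_\ell\to C_1$ and choose $i_s\in C_s\cap\mathcal N[C_{s+1}]$, with indices modulo $\ell$. Then $i_{s+1}$ hears $i_s$, but $i_s$ does not hear $i_{s+1}$. Give these agents the actions $\{0,1\}$, and give the others one action that covers nothing.

Create targets $\tau_{s,0},\tau_{s,1}$ of weight $1/2$ for each $s$. Choose bits $\beta_s$ with $\sum_s(\beta_s+1)$ odd. Action $b$ of agent $i_s$ covers $\tau_{s-1,b}$ and $\tau_{s,b\oplus\beta_s}$.

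Let $b_s$ be the action of $i_s$. Its second target can otherwise be covered only by $i_{s+1}$, so it always contributes $1/2$ to the reward of $i_s$. Its first target contributes $1/2$ exactly when $b_s=b_{s-1}\oplus\beta_{s-1}\oplus1$. By parity, this equation fails for some $s$, and that agent would gain $1/2$ by switching.

For the last claim, use $f$ in the first $S$ steps and the zero function afterward, with exact forecasts. Each agent's comparator can best-respond in all of those $S$ steps. ∎

The third lower bound uses a random matrix in the manner of Klein and Young [22].

**Lemma 7.** If the group graph has a 2-cycle and $m\ge100$, then $R^{\mathrm{obl}}\ge(\lambda/2)\sqrt{S\min\{Sm,T\}/200}$.

*Proof.* Let $n=\lfloor\min\{T/S,m/100\}\rfloor$, so that $n\ge\min\{T/S,m\}/200$. Draw $M\in\{\pm1\}^{m\times m}$ uniformly.

Fix a multiset of $n$ columns, and let $X$ be the sum of one row over it. Then $X$ is symmetric, $\mathbb EX^2\ge n$, and $\mathbb EX^4\le3(\mathbb EX^2)^2$. The Paley–Zygmund inequality gives $\Pr[X\ge\sqrt n/2]\ge3/32$. The rows are independent, so the probability that none reaches $\sqrt n/2$ is at most $e^{-3m/32}$.

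There are at most $(e(m+n)/n)^n\le(101e)^{m/100}\le e^{0.06m}$ multisets. The same estimates hold for $-M^\top$. Since $2e^{(0.06-3/32)m}<1$, some $M$ has both of the following properties:

- Every multiset of $n$ columns has a row sum at least $\sqrt n/2$.
- Every multiset of $n$ rows has a column sum at most $-\sqrt n/2$.

Use $f_M$ for $S$ blocks of length $n$ and the zero function afterward, with exact forecasts. If $i$ and $j$ play $(a_t,b_t)$ in a block, their regrets against the best fixed actions in that block sum to

$$\lambda\Big(\max_a\sum_tM_{ab_t}-\min_b\sum_tM_{a_tb}\Big)\ge\lambda\sqrt n.$$

Hence one of them has expected regret at least $\lambda S\sqrt n/2$. ∎

We turn to upper bounds. The first uses the Gibbs distribution familiar from logit dynamics [23].

**Lemma 8.** If the group graph is acyclic, then $R^{\mathrm{rea}}\le\sqrt{2LE}$.

*Proof.* Each agent runs (2) on its realized rewards. At step $t$, the groups act in topological order. Group $C$ draws $y$ with probability proportional to

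$$\prod_{i\in C}p_{i,t}(y_i)\cdot\exp\big(\eta\hat f_t(y\cup\mathcal A_{\mathcal N[C]\setminus C})\big).$$

Given the actions of the earlier groups and of the rest of $C$, agent $i$'s action has law proportional to $p_{i,t}(a)e^{\eta\hat r_{i,t}(a;\mathcal A)}$. The conditioning also determines its reward vector. Lemma 1(a,b) gives $\mathbb E[\mathrm{Reg}_i]\le L/\eta+\eta E/2$. Take the infimum over $\eta>0$. ∎

For oblivious environments, we compute mixed strategies and round them online. The rounding adapts the self-balancing walk of Alweiss, Liu, and Sawhney [24] to general distributions. We also need it to control sums of functions that the walk does not see.

Fix distributions $q_t$ on the joint actions. Fix maps $v_t$ from joint actions to the Euclidean unit ball with $\mathbb E_{q_t}v_t=0$. Let $B\ge2$ and $w_0=0$. At step $t$, the walk halts if $|\langle w_{t-1},v_t(\mathcal A)\rangle|>B$ for some $\mathcal A$. Otherwise it draws $\mathcal A_t$ from the distribution

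$$q_t(\mathcal A)\big(1-\langle w_{t-1},v_t(\mathcal A)\rangle/B\big)\tag{6}$$

and sets $w_t=w_{t-1}+v_t(\mathcal A_t)$. Let $H_n$ be the event that it does not halt in steps $1,\dots,n$.

**Lemma 9.** Fix a vector $x$ with $\|x\|_2\le1$. Fix real functions $z_t$ with $\mathbb E_{q_t}z_t=0$ and $\zeta:=\sum_{t\le n}\|z_t\|_\infty^2\le1/4$. Each of the events

$$H_n\cap\{\langle x,w_n\rangle>B\},\qquad H_n\cap\Big\{\sum_{t\le n}z_t(\mathcal A_t)>B\Big\}$$

has probability at most $e^{-B/16}$.

*Proof.* We show that, for $\|u\|_2\le1/4$,

$$\mathbb E\Big[\mathbf 1_{H_n}\exp\Big(\langle u,w_n\rangle+\sum_{t\le n}z_t(\mathcal A_t)\Big)\Big]\le\exp\big(4B\|u\|_2^2+4\zeta\big).\tag{7}$$

Markov's inequality then gives the first claim with $u=x/8$ and $z_t=0$, and the second with $u=0$.

Starting from $u_n=u$, define deterministic vectors and functions backward in time:

$$Y_t=\langle u_t,v_t\rangle+z_t,\qquad u_{t-1}=u_t-\tfrac1B\,\mathbb E_{q_t}[Y_tv_t].$$

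We have $\|\mathbb E_{q_t}[Y_tv_t]\|_2^2\le\mathbb E_{q_t}[Y_t^2]$ and

$$2\langle u_t,\mathbb E_{q_t}[Y_tv_t]\rangle=2\,\mathbb E_{q_t}[Y_t(Y_t-z_t)]\ge\mathbb E_{q_t}[Y_t^2-z_t^2].$$

Since $B\ge2$, it follows that

$$B\|u_{t-1}\|_2^2\le B\|u_t\|_2^2-\tfrac12\mathbb E_{q_t}[Y_t^2]+\|z_t\|_\infty^2.$$

Summing gives $\|u_t\|_2^2\le\frac1{16}+\frac18<\frac14$ for all $t$, so $|Y_t|\le1$. It also gives

$$\sum_{t\le n}\mathbb E_{q_t}[Y_t^2]\le2B\|u\|_2^2+2\zeta.\tag{8}$$

The distribution (6) is at most $2q_t$, and $\mathbb E_{q_t}Y_t=0$. On $H_t$, the inequality $e^y\le1+y+y^2$ therefore yields

$$\mathbb E\big[e^{Y_t(\mathcal A_t)}\mid\text{past}\big]\le\exp\big(\langle u_{t-1}-u_t,w_{t-1}\rangle+2\,\mathbb E_{q_t}[Y_t^2]\big).$$

Let $\Psi_t$ be the left side of (7) with $(t,u_t)$ in place of $(n,u)$. The event $H_t\subseteq H_{t-1}$ is determined before draw $t$, and $\langle u_t,w_t\rangle+z_t(\mathcal A_t)=\langle u_t,w_{t-1}\rangle+Y_t(\mathcal A_t)$. Hence $\Psi_t\le\Psi_{t-1}\exp(2\,\mathbb E_{q_t}[Y_t^2])$. With $\Psi_0=1$ and (8), this proves (7). ∎

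**Lemma 10.** On every network, with $B=16\ln(5T^3m^N)$,

$$R^{\mathrm{obl}}\le\sqrt{2L(E+1)}+4BS\sqrt{Nm}+8B\sqrt{SE}+1.$$

*Proof.* Let $d=\sum_i|\mathcal V_i|\le Nm\le m^N$. Define $g_t(\mathcal A)\in[-1,1]^d$ by

$$g_t(\mathcal A)_{i,a}=r_{i,t}(a;\mathcal A)-r_{i,t}(a_i;\mathcal A),$$

and define $\hat g_t$ in the same way from the forecast.

*Mixed strategies.* Following the clairvoyant update of [8], let $q_t=\prod_iq_{i,t}$ solve

$$q_{i,t}(a)\propto p_{i,t}(a)\exp\big(\eta\,\mathbb E_{\mathcal A\sim q_t}\hat r_{i,t}(a;\mathcal A)\big)\quad\text{for all }i.$$

A solution exists by Brouwer's theorem, and we select one by a deterministic rule. Once $f_t$ is revealed, update $p_{i,t}$ by (2) with the expected reward vector $\mathbb E_{q_t}r_{i,t}(\cdot\,;\mathcal A)$.

Take $\eta=\sqrt{2L/(E+1)}$. Since $q_t$ is a product distribution, Lemma 1(a,b) gives, for every agent and comparator,

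$$\sum_t\mathbb E_{q_t}[g_t]_{i,u_t}\le L/\eta+\eta E/2\le\sqrt{2L(E+1)}.\tag{9}$$

*Rounding.* The environment is oblivious, so the $q_t$ do not depend on the actions played. Select the actions by the walk (6) with

$$v_t=\frac{\hat g_t-\mathbb E_{q_t}\hat g_t}{2\sqrt d},$$

which is known at step $t$. Play arbitrarily if the walk halts.

Let $h_t=(g_t-\hat g_t)-\mathbb E_{q_t}[g_t-\hat g_t]$. Its entries are at most $4e_t$ in absolute value. For an interval $I$, let $E_I=\sum_{t\in I}e_t^2$. Apply Lemma 9 in three ways:

- To $x=\pm v_t(\mathcal A)$ at time $t-1$, for all $t$ and $\mathcal A$. This excludes halting.
- To all signed coordinate vectors, at all times.
- To $z_t=\mathbf 1(t\in I)\,(h_t)_{i,a}/(8\sqrt{E_I})$, for all $(i,a)$ and all intervals with $E_I>0$.

There are at most $5T^2m^N$ events in total. So with probability at least $1-1/T$, the walk never halts, and every interval and coordinate satisfy

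$$\sum_{t\in I}\big(g_t(\mathcal A_t)-\mathbb E_{q_t}g_t\big)_{i,a}\le4B\sqrt d+8B\sqrt{E_I}.$$

Sum this over the at most $S$ segments of a comparator, apply Cauchy–Schwarz, and add (9). The failure event adds at most $1$ to the expected regret. ∎

*Proof of Theorem 3.* Note that $R^{\mathrm{obl}}\le R^{\mathrm{rea}}$ and $L\le2S\ln(mT)$.

For the lower bounds, it suffices to prove $R=\Omega(\sqrt{SE})$ and $R=\Omega(\sqrt{S\Gamma})$ separately. The first is Lemma 5. The second follows from Lemma 6 in the middle row and from Theorem 2 in the reactive entry of the last row. In the oblivious entry of the last row, it follows from Lemma 7 if $m\ge100$ and from Lemma 6 if $m<100$.

The upper bounds in the first two rows are Lemma 8 and Theorem 1. On any network, let the agents draw independently from their Fixed Share distributions. Lemma 1(a,b) with $\hat r\equiv1/2$ bounds the expected regret by $L/\eta+\eta T/8$, so $R^{\mathrm{rea}}\le\sqrt{LT/2}$. This covers the reactive entry of the last row, and the oblivious entry when $Sm\ge T$. Lemma 10 covers the remaining case. ∎

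*Proof of Corollary 1.* Use the objective of Lemma 6 at every step. Because the draws are conditionally independent, $\mathbb E[r_{i,t}(a_{i,t};\mathcal A_t)]=\mathbb E[p_{i,t}^\top r_{i,t}(\cdot\,;\mathcal A_t)]$. Summing (4) over the agents and applying Jensen's inequality and Cauchy–Schwarz gives

$$2^{-8}T\le C_0\sqrt{T\ln T}\,\sum_i\mathbb E\sqrt{\max\{D_i,1\}}\le C_0\sqrt{NT\ln T\;\mathcal D(T)}.$$

Rearranging proves the claim. ∎
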